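\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\hcalX}{\hat{\mathcal{X}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Rs}{R_{\rm s}}
\newcommand{\Ren}{R_{\rm e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Approaching the Lempel--Ziv Random Coding Rate\\
of Individual Sequences in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossy compression of an individual sequence of known length $n$, with fixed finite alphabets and an additive distortion measure. Merhav has shown that an exponentially large codebook, drawn from a distribution $U$ based on the LZ78 code length, yields a description of about $-\log U[\calB]$ bits, where $\calB$ is the distortion ball around the sequence. We show that for every fixed $\epsilon>0$ and large $n$, this length is achieved within $\epsilon n$ bits, for every sequence, in time $n^{O(1/\epsilon)}$. The encoder uses private coins. It always meets the distortion constraint, and it meets the length bound with probability at least $1-2^{-n}$. The decoder is deterministic and does not depend on the distortion measure. Under the fixed-slope criterion, the corresponding bound holds in expectation for a sequential encoder with delay $O(\epsilon^{-2}\log n)$. We then prove two separations for binary sequences under Hamming distortion. On some sequences, the random ensemble beats the most LZ78-compressible vector in the ball by an arbitrarily large factor. On others, the new code, with small enough $\epsilon$, beats the ensemble by an arbitrarily large factor.
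\end{abstract}

\section{Introduction}

We study lossy compression of individual sequences over finite alphabets, and ask how much computation it takes to reach the rates associated with the Lempel--Ziv (LZ78) algorithm \cite{ZL78}. Two such rates appear in Merhav's work on finite-state lossy encoders \cite{M24}. Let $x$ be a source vector of length $n$, let $\calB(x,D)$ be the set of reproduction vectors within distortion $nD$ of it, and let $LZ(y)$ be the LZ78 code length of $y$. The {\em search rate} and the {\em ensemble rate} are
\begin{equation}
\Rs(x,D)=\frac1n\min_{y\in\calB(x,D)}LZ(y),\qquad
\Ren(x,D)=-\frac1n\log U[\calB(x,D)],
\end{equation}
where $U$ is the probability distribution proportional to $2^{-LZ(y)}$. One always has $\Ren\le\Rs$. In \cite{M24}, the first rate is attained by searching the whole ball, and the second by searching an exponentially large random codebook. Our main result is that, for additive distortion measures, a polynomial-time code comes within any fixed margin of the smaller rate, on every sequence. Before describing it, we review the background.

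The rate-distortion theory of individual sequences was initiated by Ziv \cite{Ziv80}. The search rate is due to Yang and Kieffer \cite{YK96}, who proved its asymptotic optimality for stationary ergodic sources. A fixed-slope version, in which code length plus a multiple of the distortion is minimized, was studied in \cite{YZB97}. The ensemble rate was shown to be achievable for every sequence in \cite{M23}, together with a converse for most of the codewords of a type class. It was recently extended to successive refinement \cite{M26}. These works and \cite{M24} argue that the ensemble can be substantially better than the search, but we know of no proof that the difference can be linear in $n$. In \cite{M24}, it is also conjectured that the ensemble rate is the best possible when the lossless encoder has exponentially many states. The same paper stresses that the main practical obstacle in lossy coding is the complexity of the encoder.

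A long line of research has addressed this obstacle. Direct lossy versions of the LZ algorithm, based on approximate string matching, are in general suboptimal \cite{LS97}, \cite{YK98}. Kontoyiannis \cite{K99} found one that is optimal for memoryless sources. Natural type selection adapts a random coding distribution to a probabilistic source \cite{ZR01}, \cite{WZ25}. The schemes of \cite{JW12} and \cite{JMW12} replace the LZ length by a conditional empirical entropy of sublogarithmic order. Limited-delay codes for individual sequences compete with scalar quantizers or with a given finite class of codes \cite{LL01}, \cite{WM02}, \cite{GLL04}. None of these guarantees reaches $\Rs$, which can exploit about $n/\log n$ different phrases of logarithmic length, all chosen with knowledge of the entire source vector. We are not aware of an earlier polynomial-time code that approaches even $\Rs$ on every sequence.

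In this work, we construct a code that runs in time $n^{O(1/\epsilon)}$ and has rate at most $\Ren(x,D)+\epsilon$, with high probability over the private coins of the encoder (Theorem \ref{main}). Like the ensemble, it is universal in the distortion measure: a single decoder serves all additive measures and all distortion levels. Under the fixed-slope criterion, the encoder can work sequentially, with logarithmic delay. We also show, for binary sequences and Hamming distortion, that $\Rs/\Ren$ can be arbitrarily large (Theorem \ref{gap1}), and that our code can be better than $\Ren$ by an arbitrarily large factor (Theorem \ref{gap2}).

The proof of the main result has two parts. First, up to a small loss, the ensemble does no better than a single weighted dictionary whose total length is $o(n)$. Second, both terminals can learn to compete with any such dictionary, if the encoder discloses a vanishing fraction of the source. The learning rule is a variant of the Soft-Bayes update of Orseau, Lattimore and Legg \cite{OLL17}, and its analysis uses their telescoping argument. The use of randomly sampled data comes from label-efficient prediction \cite{CLS05}, and the codebooks are built by greedy covering \cite{L75}.

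The paper is organized as follows. Section 2 sets up the notation and the objectives. Section 3 presents the code and its analysis. Section 4 contains the two separations, and Section 5 concludes.

\section{Notation, Definitions and Objectives}

The source alphabet $\calX$ and the reproduction alphabet $\hcalX$ are fixed, and have sizes $\alpha\ge2$ and $\beta\ge2$. We write $x\in\calX^n$ for the source vector and $y,\hat x\in\hcalX^n$ for reproduction vectors. Our $n$ plays the role of the block length $k$ of \cite{M24}. It is known to both terminals, and it is assumed large throughout. For an interval $I$ of positions, $x_I$ is the corresponding substring. The length of a string $w$ is $|w|$. For a function $Q$ and a set $\calA$, we write $Q[\calA]=\sum_{w\in\calA}Q(w)$. Logarithms are binary, and $\ln$ is the natural logarithm.

The distortion is $d(x,y)=\sum_i d(x_i,y_i)$, and $\calB(x,D)=\{y:d(x,y)\le nD\}$. For $u\in\calX^\ell$ and $w\in\hcalX^\ell$, the {\em class} $\calT(w|u)$ is the set of all $w'\in\hcalX^\ell$ such that $(u,w')$ has the same joint empirical distribution as $(u,w)$. For a given $u$, these classes partition $\hcalX^\ell$ into at most $(\ell+1)^{\alpha\beta}$ sets, and $d(u,\cdot)$ is constant on each of them.

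LZ78 parses $y$ from left to right, each phrase being the shortest string that is not an earlier phrase. The last phrase may repeat an earlier one. Let $c(y)$ be the number of phrases, and let $\calP(y)$ be the set of phrases. This set is {\em prefix-closed}: it contains every nonempty prefix of each of its members. As in \cite{ZL78},
\[
LZ(y)=\sum_{j=1}^{c(y)}\lceil\log(j\beta)\rceil,\qquad
c(y)\le\bar c:=\left\lceil\frac{2n\log\beta}{\log n}\right\rceil .
\]
Let $Z=\sum_y2^{-LZ(y)}$ and $U(y)=2^{-LZ(y)}/Z$. Kraft's inequality gives $Z\le1$, and hence $\Ren\le\Rs$. A constant vector shows that $Z\ge2^{-O(\sqrt n\log n)}$. Put $\delta_n=(\log\log n)/\log n$. For $c=c(y)$, we have $LZ(y)=c\log c+O(c)$ and $c\log(n/c)=O(n\delta_n)$. Therefore, uniformly in $y$,
\begin{equation}
\label{lz}
LZ(y)=c(y)\log n+O(n\delta_n),\qquad -\log U(y)=c(y)\log n+O(n\delta_n).
\end{equation}
A prefix-closed set is a tree. It has a self-delimiting description that lists, in breadth-first order, $\beta$ bits per node to indicate the children. Consequently,
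\begin{equation}
\label{trees}
\text{there are at most $2^{\beta(c+1)}$ prefix-closed sets with at most $c$ members.}
\end{equation}

Our encoders may toss coins that the decoder does not see. The source vector is fixed, and probabilities and expectations refer to these coins unless stated otherwise. We denote by $\Lambda$ the number of transmitted bits, and by $\hat x$ the output of the decoder. An encoder is {\em sequential with delay $B$} if it cuts the source into frames of $B$ symbols, and the reproduction of each frame is decodable from bits sent before the next frame is read. We take $d$, the level $D$ and the slope $\lambda$ to be rational, and omit factors that are polynomial in their description lengths from running times.

Our objectives are to approach $\Ren$ in polynomial time, and to find out how far apart $\Rs$, $\Ren$ and the rate of such a code can be.

\section{Upper Bounds}

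Let $\kappa=1+\lceil\log\beta\rceil$, and fix an integer $C\ge2$. In this section, implied constants depend only on $\alpha$, $\beta$ and $C$, except for those in the exponent of $n^{O(C)}$ and in the delay, which do not depend on $C$.

\begin{theorem}
\label{main}
There are a deterministic decoder, which depends only on $n$, $C$ and the alphabets, and a number
\[
\Delta_n=\frac{\kappa+1}{C}+O\big((\log n)^{-1/5}\big),
\]
such that the following holds for every additive distortion measure $d$.
\begin{enumerate}
\item[(a)] For every $D$, there is an encoder such that, for every $x$ with nonempty $\calB(x,D)$, we always have $d(x,\hat x)\le nD$, and with probability at least $1-2^{-n}$,
\begin{equation}
\Lambda\le-\log U[\calB(x,D)]+n\Delta_n.
\end{equation}
\item[(b)] For every $\lambda\ge0$, there is a sequential encoder with delay $O(C^2\log n)$ such that, for every $x$,
\begin{equation}
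\label{slope}
\bE\{\Lambda+\lambda d(x,\hat x)\}\le-\log\sum_yU(y)2^{-\lambda d(x,y)}+n\Delta_n.
\end{equation}
\end{enumerate}
The encoders and the decoder run in time $n^{O(C)}$.
\end{theorem}

\noindent{\bf Discussion.}

Taking $C=\lceil2(\kappa+1)/\epsilon\rceil$ gives $\Delta_n\le\epsilon$ for large $n$. If part (a) is applied to each $k$-block in the setting of \cite{M24}, it approaches the ensemble rate derived there with $k^{O(1/\epsilon)}$ operations per block. The main term of (\ref{slope}) is at most $\min_y\{LZ(y)+\lambda d(x,y)\}$. Thus, an encoder that sees only $O(\log n)$ symbols ahead competes with the fixed-slope search of \cite{YZB97} over all of $\hcalX^n$. The encoder of part (a) is not sequential, since it allocates the distortion budget after reading all of $x$.

\medskip
We now describe the code. Its parameters are
\[
g=\lceil(\log n)^{1/5}\rceil,\qquad s=g^4,\qquad L=s\lceil(C\log n)/s\rceil,\qquad B=CL,\qquad K=n/g^8,
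\]
\[
N=\beta^L,\qquad \tau=(L+1)^{\alpha\beta},\qquad M=3\tau nN.
\]
Note that $C\log n\le L\le C\log n+s$, and that $L$, $B$ and $\log M$ are all $O(g^5)$. The source is cut into frames $b=1,2,\ldots$ of length $B$, the last one possibly shorter. In this section, a {\em word} is a string over $\hcalX$ whose length lies between $s$ and $L$.

\medskip\noindent{\em Weights.}
Both terminals keep an integer weight $z_b(w)$ for every word $w$, starting from $z_1(w)=1$. The encoder {\em discloses} each frame independently with probability $1/g$, which means that it sends the frame uncompressed. If frame $b$ is not disclosed, then $z_{b+1}=z_b$. If it is, then
\begin{equation}
\label{update}
z_{b+1}(w)=z_b(w)+\sum_I\left\lceil\frac{N\,z_b(w)}{z_b[\calT(w|x_I)]}\right\rceil,
\end{equation}
where $I$ runs over the intervals of length $|w|$ inside frame $b$. Apart from rounding, each disclosed substring gives $N$ units to each of its classes, and these units are shared in proportion to the current weights.

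For a given length $\ell$, each interval adds at most $N\tau+N$ to the total weight, and there are at most $n$ intervals. Hence, at all times,
\begin{equation}
\label{total}
z_b[\hcalX^\ell]\le N+nN(\tau+1)\le M.
\end{equation}

\noindent{\em Lists.}
Before frame $b$, both terminals build a list of words for each length $\ell$ and each integer $0\le r\le\lceil\log M\rceil$. Consider all classes $\calT(w|u)$, with $u\in\calX^\ell$, whose weight under $z_b$ is at least $M2^{-r}$. There are at most $\alpha^L\tau$ of them. The list is built by repeatedly adding a word that belongs to the largest number of these classes not yet hit, with ties broken lexicographically, until all are hit.

By (\ref{total}), a word of length $\ell$ drawn proportionally to $z_b$ falls in each such class with probability at least $2^{-r}$. So each step hits at least a fraction $2^{-r}$ of the remaining classes, and the list has at most $2^r(1+\ln(\alpha^L\tau))$ entries.

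\medskip\noindent{\em Messages.}
The message for a frame begins with a bit that tells whether the frame is disclosed, followed by the frame itself if it is. Then comes a sequence of {\em tokens}, whose strings, when concatenated, form the reproduction of the frame. A token begins with one bit that gives its kind.
\begin{itemize}
\item A {\em literal} specifies one symbol of $\hcalX$. It takes $\kappa$ bits in all.
\item A {\em pointer} specifies $\ell$, $r$ and an entry of the corresponding list, by fixed-length fields. It takes $r+O(\log\log n)$ bits in all.
\end{itemize}
The decoder knows the frame length, so the messages are self-delimiting. By taking $r=\lceil\log(M/z_b[\calT])\rceil$, we see that every class $\calT$ of words has a member that can be sent in frame $b$ with at most
\begin{equation}
\label{pointer}
\log\frac{nN}{z_b[\calT]}+O(\log\log n)
\end{equation}
bits.

The weights and the lists depend on $x$ and on the coins, but not on $d$ or on the tokens that were chosen. They are computed in time polynomial in $n$ and $(\alpha\beta)^L$, that is, in time $n^{O(C)}$. The two encoders of Theorem \ref{main} differ only in how they choose the tokens.

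\medskip
We analyze the code by comparing it with a fixed dictionary. Given $x$, a {\em dictionary description} of $y\in\hcalX^n$ consists of two objects:
\begin{itemize}
\item a function $Q\ge0$ on the words, with total mass at most 1, whose support $\calW$ has at most $K$ words;
\item disjoint intervals $I_1,I_2,\ldots$, each of length between $s$ and $L$ and each contained in a frame.
\end{itemize}
With $\calT_i=\calT(y_{I_i}|x_{I_i})$, its {\em cost} is
\[
\Gamma=-\sum_i\log Q[\calT_i]+\kappa\cdot\#\{\text{positions outside all the }I_i\}.
\]
The first lemma shows that the code competes with every such description. The second shows that the ensemble does not do appreciably better than the best one.

\begin{lemma}
\label{learn}
Fix $x$, $y$ and a dictionary description of $y$ with finite cost $\Gamma$. There is a random variable $W\ge0$ with $\bE W=O(n/g)$ such that, for every outcome of the coins, some choice of tokens gives $\hat x\in\calT(y|x)$ and $\Lambda\le\Gamma+W$.
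\end{lemma}

\noindent{\em Proof.}
Outside the intervals, send the symbols of $y$ as literals. On $I_i$, send a pointer to a member of $\calT_i$. This preserves the joint empirical distribution, so $\hat x\in\calT(y|x)$.

The disclosure bits and the disclosed frames take $O(n/g)$ bits on average. There are at most $n/s$ intervals, so any overhead of $O(\log\log n)$ bits per interval also totals $O(n/g)$.

Let $I_i$ lie in frame $b$, and put $\rho_i=N/z_b[\calT_i]$. The main term of (\ref{pointer}) is
\begin{equation}
\label{split}
\log(n\rho_i)=-\log Q[\calT_i]+\log\frac nK+\log\big(K\rho_iQ[\calT_i]\big).
\end{equation}
The first term is accounted for in $\Gamma$, and the second is $O(\log\log n)$. To bound the third, define
\[
G_b(w)=\log\Bigg(1+\sum_I\frac{N}{z_b[\calT(w|x_I)]}\Bigg)\ge0,
\]
with $I$ as in (\ref{update}), whether or not frame $b$ is disclosed. If $w\in\calT_i$, then $\calT(w|x_{I_i})=\calT_i$, and so $\log(1+\rho_i)\le G_b(w)$. Using $1+at\le(1+t)^{1+a}$ for $a,t\ge0$, we get
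\begin{align*}
\log\big(K\rho_iQ[\calT_i]\big)
&\le\sum_{w\in\calT_i\cap\calW}\log\big(1+KQ(w)\rho_i\big)\\
&\le\sum_{w\in\calT_i\cap\calW}\big(1+KQ(w)\big)\log(1+\rho_i)
\le\sum_{w\in\calW}\big(1+KQ(w)\big)G_b(w).
\end{align*}
A frame contains at most $B/s$ of the intervals. Hence the sum over $i$ of the third term in (\ref{split}) is at most
\[
W_0=\frac Bs\sum_{w\in\calW}\big(1+KQ(w)\big)\sum_bG_b(w).
\]

Let $\xi_b$ be the indicator that frame $b$ is disclosed. By (\ref{update}),
\[
\log z_{b+1}(w)\ge\log z_b(w)+\xi_bG_b(w).
\]
Summing over $b$ and using (\ref{total}) gives $\sum_b\xi_bG_b(w)\le\log M$. Now $G_b(w)$ is a function of $\xi_1,\ldots,\xi_{b-1}$, so it is independent of $\xi_b$. Taking expectations yields $\bE\sum_bG_b(w)\le g\log M$. Since $\sum_{w\in\calW}(1+KQ(w))\le2K$,
\[
\bE W_0\le\frac Bs\cdot2K\cdot g\log M=O\Big(g\cdot\frac n{g^8}\cdot g\cdot g^5\Big)=O(n/g).
\]
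Let $W$ be the sum of $W_0$ and the overheads listed above. $\Box$

\begin{lemma}
\label{structure}
For every $x\in\calX^n$ and $y^0\in\hcalX^n$, some $y\in\calT(y^0|x)$ has a dictionary description of cost at most
\[
-\log U[\calT(y^0|x)]+\frac{(\kappa+1)n}{C}+O(n/g).
\]
\end{lemma}

\noindent{\em Proof.}
We first define the {\em pieces} of a phrase of length $\ell$. If $\ell<2s$, it has none. Otherwise, take its first $s(\lfloor\ell/s\rfloor-1)$ symbols and cut them, from the left, into pieces of length $L$, the last one possibly shorter. Since $s$ divides $L$, the length of every piece is a positive multiple of $s$. Fewer than $2s$ symbols of each phrase lie outside its pieces.

The {\em profile} of $y\in\calT(y^0|x)$ consists of the set $\calP(y)$, the positions of the phrase boundaries, and the joint empirical distribution of $(x_I,y_I)$ for each interval $I$ that is occupied by the first piece of a phrase. By (\ref{trees}), the number of profiles is at most
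\[
2^{\beta(\bar c+1)}\cdot\sum_{c\le\bar c}\binom nc\cdot\tau^{\bar c}=2^{O(n\delta_n)}.
\]
So there is a set $\calA\subseteq\calT(y^0|x)$ of vectors with a common profile such that
\begin{equation}
\label{profile}
U[\calT(y^0|x)]\le2^{O(n\delta_n)}U[\calA].
\end{equation}
Fix any $y\in\calA$. Let $\calP$ and $c$ be the phrase set and the number of phrases, which are the same for all members of $\calA$.

Let $\calW$ be the set of words that occur as a piece of a member of $\calP$. We claim that $|\calW|\le c/s$. Call $v\in\calP$ {\em marked} if $s$ divides $|v|$ and some extension of $v$ by $s$ symbols lies in $\calP$. Attach to $v$ the $s$ members of $\calP$ along one such extension. An attached string $v'$ determines $v$, as its prefix of length $s(\lceil|v'|/s\rceil-1)$. Hence there are at most $c/s$ marked strings. Every piece ends at a marked prefix $v$ of its phrase. It is determined by $v$, being the suffix of $v$ whose length lies in $\{1,\ldots,L\}$ and is congruent to $|v|$ modulo $L$. This proves the claim, and so $|\calW|=O(n/g^9)\le K$.

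For $w\in\calW$, let $\nu(w)$ be the number of members of $\calP$ whose first piece is $w$, and set
\[
Q(w)=\frac{1+\nu(w)}{n}.
\]
The total mass of $Q$ is at most $2\bar c/n\le1$.

Suppose that the $j$-th phrase has a first piece, located at $I$, and put $N_j=nQ[\calT(y_I|x_I)]$. The $j$-th phrase of any vector in $\calA$ is a member of $\calP$ whose first piece lies in $\calT(y_I|x_I)$, so it has at most $N_j$ possible values. If the $j$-th phrase has no pieces, put $N_j=n$, which again bounds the number of values. Thus $|\calA|\le\prod_jN_j$. By (\ref{lz}) and (\ref{profile}),
\begin{equation}
-\sum_{\text{first pieces }I}\log Q[\calT(y_I|x_I)]=\sum_{j=1}^c\log\frac n{N_j}
\le-\log U[\calT(y^0|x)]+O(n\delta_n).
\end{equation}

Every other piece of $y$ directly follows a piece of length $L$, so there are at most $n/L$ of them. Each belongs to $\calW$, and therefore costs at most $\log n$. Together, they cost at most $n/C$.

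Finally, discard the pieces that cross a frame boundary, and let the $I_i$ be the locations of the remaining ones. This removes only nonnegative terms from the sum. The number of positions left uncovered is at most $2s\bar c+Ln/B=O(n/g)+n/C$, and each costs $\kappa$. Since $\delta_n=O(1/g)$, the lemma follows. $\Box$

\medskip\noindent{\em Proof of Theorem \ref{main}.}
(a) The encoder tosses its coins and computes all the lists. It then finds a shortest choice of tokens subject to $d(x,\hat x)\le nD$. This is a dynamic program, which records the least distortion for each position and each number of token bits up to $\kappa n$. The range suffices, because any member of the ball can be sent by literals. The encoder repeats the procedure $n$ times with independent coins and transmits the shortest result.

The ball is a union of at most $(n+1)^{\alpha\beta}$ classes. One of them, say $\calT(y^0|x)$, has probability at least $(n+1)^{-\alpha\beta}U[\calB(x,D)]$. Apply Lemma \ref{structure} to this class, and then Lemma \ref{learn}. By Markov's inequality, $W\le2\bE W$ with probability at least $1/2$ in each repetition. So the asserted bound fails with probability at most $2^{-n}$.

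(b) In each frame, the encoder chooses tokens that minimize the number of bits plus $\lambda$ times the distortion. This is a shortest-path problem. The tokens available in a frame do not depend on earlier choices, so these decisions minimize $\Lambda+\lambda d(x,\hat x)$ over all choices of tokens. There is a class with
\[
U[\calT(y^0|x)]\,2^{-\lambda d(x,y^0)}\ge(n+1)^{-\alpha\beta}\sum_yU(y)2^{-\lambda d(x,y)}.
\]
Applying the two lemmas to it and taking expectations gives (\ref{slope}). The delay is $B$. In both parts, there are $n^{O(C)}$ tokens to consider at each position, which gives the running time. $\Box$

\medskip\noindent{\bf Remark 1.}
There are at most $\alpha^n(n+1)^{\alpha\beta}$ pairs consisting of a source vector and one of its classes. With $O(n)$ repetitions in part (a), the union bound over these pairs is below one. Hence there is a fixed table of coin outcomes, of polynomial size, with which the encoder is deterministic and meets the bound for all $x$, $d$ and $D$. The decoder does not need this table. We do not know how to construct it efficiently. $\Box$

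\section{Lower Bounds}

In this section, $\calX=\hcalX=\{-1,+1\}$, $d$ is the Hamming distance, and $0<D<1/2$. The binary entropy function is $H_2$. Asymptotic statements refer to $n\to\infty$ with $D$, $\phi$ and $C$ fixed. Our first lower bound concerns the search rate.

\begin{theorem}
\label{gap1}
Let $0<\phi\le\min\{\frac1{16},\frac{1-2D}{6D}\}$. For all large $n$, there is a source vector $x$ with
\[
\Rs(x,D)\ge\frac{D\phi^2}{33}\qquad\text{and}\qquad\Ren(x,D)\le7D\phi^3.
\]
\end{theorem}

The second concerns the ensemble rate.

\begin{theorem}
\label{gap2}
Let $C\ge2$. For all large $n$, there is a source vector $x$ with
\[
\Ren(x,D)\ge1-H_2(D)-\frac1C-o(1),
\]
on which the encoder of Theorem \ref{main}(a) has $\Lambda/n\le1/C+o(1)$ with probability at least $1-2^{-n}$.
\end{theorem}

\noindent{\bf Discussion.}

Theorem \ref{gap1} confirms the advantage of random coding that was anticipated in \cite{M24}. The gap is linear in $n$, and the ratio of the two rates is unbounded as $\phi\to0$. With large enough $C$, our code inherits this advantage over exhaustive search. The reason for the gap is that LZ78 spends a whole phrase, or about $\log n$ bits, on each symbol that it adds to its dictionary. The ensemble can recover these bits when the phrases may appear in many different orders, much as in bits-back coding \cite{HvC93}. The construction uses lists of prefixes, a familiar device for controlling the LZ78 parsing (see, e.g., \cite{LP18}).

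Theorem \ref{gap2} bears on the conjecture of \cite{M24}. The ensemble rate cannot be a pointwise lower bound for all block codes, simply because a code may favor one chosen vector. The theorem shows more. A single efficient code, which is never appreciably worse than the ensemble, can have a rate close to zero where the ensemble does about as badly as on fair coin tosses.

The vectors in both theorems depend on $n$. They do not conflict with the optimality of $\Rs$ for stationary ergodic sources \cite{YK96}, or with the converse of \cite{M23}, which allows exceptions in every type class.

\medskip
Both proofs rest on the fact that a set of $c$ phrases carries only $O(c)$ bits of information. We use it in the following form.

\begin{lemma}
\label{memory}
Let $1\le\ell\le n$, and let $\calP$ range over the prefix-closed sets with at most $c\le\bar c$ members.
\begin{enumerate}
\item[(a)] For each $\calP$, there is a function $\mu_\calP\ge0$ on $\{-1,+1\}^\ell$, of total mass at most 1, with the following property. If $\calP(y)=\calP$ and $I_1,\ldots,I_t$ are disjoint intervals of length $\ell$, then
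\[
\prod_{i=1}^t\mu_\calP(y_{I_i})\ge n^{-c(y)}(n\ell)^{-t}.
\]
\item[(b)] Let $v_1,\ldots,v_J$ be independent and uniform on $\{-1,+1\}^\ell$, and let $f_\calP\ge0$ be functions with $\bE f_\calP(v_1)\le1$. With probability at least $3/4$, we have $\prod_jf_\calP(v_j)\le2^{2c+4}$ for all $\calP$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.}
(a) Let $a(w)$ be the least $a\ge1$ such that $w$ consists of a nonempty suffix of a member of $\calP$, followed by $a-1$ members of $\calP$. Put $\mu_\calP(w)=n^{-a(w)}/\ell$, or $0$ if there is no such $a$. At most $\ell\bar c^{\,a}$ strings have $a(w)=a$, so the total mass is at most $\sum_{a\ge1}(\bar c/n)^a\le1$. If $I_i$ meets $a_i$ phrases of $y$, then $a(y_{I_i})\le a_i$, because $\calP$ is prefix-closed. It remains to note that $\sum_ia_i\le c(y)+t$.

(b) By (\ref{trees}), the expectation of $\sum_\calP\prod_jf_\calP(v_j)$ is at most $2^{2c+2}$. Apply Markov's inequality. $\Box$

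\medskip\noindent{\em Proof of Theorem \ref{gap1}.}
Let $a=\lceil\log n\rceil$, $h=\lceil\phi^{-2}\log n\rceil$, $m=\lceil\phi h\rceil$ and $\ell=h-a$. We form $J<n$ strings of length $h+m$. The $j$-th string consists of the $a$-symbol binary representation of $j$, then a {\em core} $v_j$ of length $\ell$, and then $m$ symbols $+1$. The cores are drawn independently and uniformly.

Let $\calV_t$ be the set of prefixes of length $t$ of these strings. Its size $J_t$ does not depend on the cores. It is at most $J$, with equality for $t\ge a$. Put
\[
n_1=\sum_{t=1}^htJ_t,\qquad n_2=\sum_{t=h+1}^{h+m}tJ,
\]
and let $J$ be the largest integer for which $n_1\le2Dn$. Adding one string increases $n_1$ by at most $h^2$. Also, $J(h^2-a^2)/2\le n_1\le Jh^2$ and $Jmh\le n_2\le Jm(h+m)$. For large $n$, it follows that
\begin{equation}
\label{sizes}
2Dn-h^2\le n_1\le2Dn,\qquad\phi n_1\le n_2\le3\phi n_1,\qquad Jm\log n\le\phi^2n_2,
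\end{equation}
and that $J=\Theta(n/\log^2n)$. The condition on $\phi$ gives $n_1+n_2\le n$.

The vector $x$ has three parts. The first consists of $n_1$ fair coin tosses, independent of the cores. The second lists the members of $\calV_{h+1}$, then those of $\calV_{h+2}$, and so on up to $\calV_{h+m}$, each set in the order of $j$. The third part consists of $+1$'s. Let $S_1(y)$ and $S_2(y)$ be the inner products of $x$ and $y$ over the first and the second part.

\smallskip\noindent{\em The search rate.}
Let $c_0=\lfloor\phi n_2/(64\log n)\rfloor$. Every phrase is an earlier phrase, or the empty string, followed by one symbol. Hence at most $\sum_{c\le c_0}(2c)^c\le n^{c_0}\le2^{\phi n_2/64}$ vectors have $c(y)\le c_0$. For each of them, Hoeffding's inequality and (\ref{sizes}) give
\[
\Pr\{|S_1(y)|>n_2/4\}\le2e^{-n_2^2/(32n_1)}\le2e^{-\phi n_2/32}.
\]
So, with probability tending to one,
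\begin{equation}
\label{event1}
|S_1(y)|\le n_2/4\quad\text{whenever }c(y)\le c_0.
\end{equation}
Next, let
\[
f_\calP(v)=\sum_w\mu_\calP(w)\exp\{\langle v,w\rangle/4-\ell/32\}.
\]
Its mean under the uniform distribution is at most 1, since $\cosh(1/4)\le e^{1/32}$. By Lemma \ref{memory}(b), we can fix $x$ so that (\ref{event1}) holds and $\prod_jf_\calP(v_j)\le2^{2c_0+4}$ for all $\calP$ with at most $c_0$ members.

Consider any $y$ with $c(y)\le c_0$, and let $\calP=\calP(y)$. Each core has $m$ copies in the second part of $x$. If a copy of $v_j$ occupies the interval $I$, then
\[
\mu_\calP(y_I)\exp\{\langle v_j,y_I\rangle/4-\ell/32\}\le f_\calP(v_j).
\]
Multiply these $Jm$ inequalities and apply Lemma \ref{memory}(a). Since $Jm\ell\le n_2$, the copies contribute to $S_2(y)$ at most
\[
\frac{n_2}8+4m(2c_0+4)\ln2+4c_0\ln n+4Jm\ln(n\ell).
\]
We have $mc_0\le(1+o(1))n_2/64$, so the second term is at most $n_2/8$ for large $n$. The third is at most $\phi n_2/16$, and by (\ref{sizes}) the fourth is at most $4\phi^2n_2$. The second part has at most $Jm(a+m)\le2\phi n_2$ other positions. Altogether, $S_2(y)\le n_2/4+3\phi n_2\le n_2/2$. Therefore,
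\[
d(x,y)\ge\frac{n_1+n_2-S_1(y)-S_2(y)}2\ge\frac{n_1}2+\frac{n_2}8>nD.
\]
Thus every vector in the ball has more than $c_0$ phrases. By (\ref{lz}) and (\ref{sizes}),
\[
n\Rs(x,D)\ge\frac{\phi n_2}{64}-o(n)\ge\frac{D\phi^2n}{33}.
\]

\smallskip\noindent{\em The ensemble rate.}
Let $\calY$ be the set of vectors that agree with $x$ in the last two parts, and whose first part lists $\calV_1$, then $\calV_2$, and so on up to $\calV_h$, each set in an arbitrary order. Then $|\calY|=\prod_{t\le h}J_t!$.

The properties required of $x$ above are preserved when its first part is negated. We may therefore assume that $S_1(y)\ge0$ for at least half of the members of $\calY$. These members have distortion at most $n_1/2\le nD$, so they lie in the ball.

When LZ78 reaches a listed string, all the proper prefixes of that string are earlier phrases, and the string itself is not. So the phrases in the first two parts are exactly the listed strings. The third part adds $O(\sqrt n)$ phrases. By (\ref{lz}) and $J_t!\ge(J_t/e)^{J_t}$,
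\[
-\log U[\calB(x,D)]\le\sum_{t\le h}J_t\log\frac{en}{J_t}+Jm\log n+O(n\delta_n).
\]
The sum is at most $hJ\log(en/J)=O(n\delta_n)$. By (\ref{sizes}), $Jm\log n\le6D\phi^3n$. This completes the proof. $\Box$

\medskip\noindent{\em Proof of Theorem \ref{gap2}.}
Take $g$, $L$ and $K$ as in Section 3. Let $m=\lceil n/(KL)\rceil=O(g^3)$ and $J=\lfloor n/(mL)\rfloor\le K$. The vector $x$ consists of $m$ repetitions of the concatenation of $J$ strings $v_1,\ldots,v_J$ of length $L$, followed by fewer than $mL$ symbols $+1$. Let $I_1,\ldots,I_{Jm}$ be the intervals occupied by these strings. Each lies inside a frame, since $L$ divides $B$.

Whatever the $v_j$ are, their empirical distribution gives a dictionary description of $y=x$ whose cost is at most $Jm\log n+\kappa mL\le n/C+o(n)$. Lemma \ref{learn}, together with the repetition argument in the proof of Theorem \ref{main}(a), gives the bound on $\Lambda$.

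For the lower bound, let $V(\cdot|\cdot)$ be the memoryless binary symmetric channel with crossover probability $D$. Every $y\in\calB(x,D)$ has $V(x|y)\ge2^{-nH_2(D)}$, and so
\begin{equation}
\label{tilt}
U[\calB(x,D)]\le2^{nH_2(D)}\sum_yU(y)V(x|y).
\end{equation}
Apply Lemma \ref{memory} with $\ell=L$, $c=\bar c$ and
\[
f_\calP(v)=2^L\sum_w\mu_\calP(w)V(v|w),
\]
which has mean at most 1. By part (b), we can choose the $v_j$ so that $\prod_jf_\calP(v_j)\le2^{2\bar c+4}$ for all $\calP$. By part (a) and (\ref{lz}), every $y$ satisfies
\[
U(y)\le2^{O(n\delta_n)}(nL)^{Jm}\sum_\calP\prod_i\mu_\calP(y_{I_i}).
\]
Multiply by $V(x|y)$ and sum over $y$. The sum factors over the intervals, and the remaining positions contribute a factor of 1. Hence,
\begin{align*}
\sum_yU(y)V(x|y)&\le2^{O(n\delta_n)}(nL)^{Jm}\sum_\calP\prod_j\big[2^{-L}f_\calP(v_j)\big]^m\\
&\le2^{O(n\delta_n)}(nL)^{Jm}\,2^{(m+1)(2\bar c+4)}\,2^{-JmL}.
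\end{align*}
Here $m\bar c=O(n/g^2)$, $Jm\log(nL)\le n/C+o(n)$ and $JmL=n-o(n)$. Substituting in (\ref{tilt}) proves the theorem. $\Box$

\section{Conclusion}

We have examined the computational cost of the two LZ78-based rates of \cite{M24}, and the gap between them. For fixed finite alphabets and a known sequence length, our findings are as follows.
\begin{enumerate}
\item For every additive distortion measure and every individual sequence, the ensemble rate, and hence also the search rate, can be approached within any fixed $\epsilon$ in time $n^{O(1/\epsilon)}$. The encoder uses private coins, and the decoder does not depend on the distortion measure.
\item Under the fixed-slope criterion, the corresponding bound holds in expectation for a sequential encoder with logarithmic delay.
\item For binary sequences under Hamming distortion, the search rate can exceed the ensemble rate by an arbitrarily large factor. The ensemble rate can in turn exceed the rate of our code by an arbitrarily large factor, when $\epsilon$ is small enough.
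\end{enumerate}

Finally, we mention two questions that remain open. The degree of our polynomial grows as $\epsilon$ decreases, because the code keeps a weight for every word of length up to about $C\log n$. We do not know whether a fixed degree suffices for vanishing redundancy. Also, Lemma \ref{structure} relies on the tree structure of the LZ78 phrases. We do not know whether an analogue of Theorem \ref{main} holds when $U$ is defined by the LZ77 code length.

\end{document}
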